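# Global Minimization over a Ball in High Dimension: One Simplex Gradient Asymptotically Suffices on Gaussian Native Spaces, but Not on Cubic or Multiquadric Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the function values needed to find an ε-global minimizer, over the unit ball of $\mathbb R^n$, of a function of bounded norm in the native space of a radial basis function. Algorithms may be randomized, values are exact, and $n\to\infty$ with ε and the radial function fixed. For the Gaussian, $(1+o(1))n$ evaluations made in two batches suffice for every ε. This is the price of one simplex gradient, and the constant 1 is optimal as $\varepsilon\to0$. For multiquadrics, inverse multiquadrics and the cubic, no constant serves for all ε: at least $\frac12\log\log(1/\varepsilon)-O(1)$ simplex gradients are necessary. We also show that $O(\log(1/\varepsilon))$ simplex gradients suffice for the first two families and $O(\varepsilon^{-4/3})$ for the cubic.

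## 1 Introduction

This paper concerns the number of function values needed to solve

$$\min\{f(x):x\in\mathcal B\},\qquad \mathcal B=\{x\in\mathbb R^n:\|x\|\le1\},\tag{1.1}$$

to within ε of global optimality. The objective is nonconvex and its derivatives are unavailable. We assume that it has bounded norm in the native space of a radial basis function (RBF), which is the usual hypothesis in the error analysis of RBF models.

Wild and Shoemaker [21] identified radial functions for which trust region methods such as ORBIT [20] converge to first-order critical points. Following Moré and Wild [14], they measure budgets in *simplex gradients*, that is, in units of $n+1$ evaluations. One unit buys a linear interpolation model. Their paper closes by pointing to global optimization and to the ability of RBF models to extrapolate. We ask how many simplex gradients a global minimizer over a trust region costs, and how the answer depends on the radial function.

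We study this question for randomized algorithms with exact function values, in the limit of large dimension at fixed accuracy. Among the five families tabulated in [21], the cost stays bounded as $\varepsilon\to0$ only for the Gaussian. There it tends to exactly one simplex gradient. To leading order, finding the global minimizer is then no more expensive than building the first linear model.

RBF and kriging methods for global optimization go back at least to [10, 11]. Their worst-case theory usually fixes the dimension. For example, Bull [6] obtains the optimal error $N^{-\nu/n}$ after $N$ evaluations for Matérn kernels of smoothness ν. Randomization is known to change the dependence on $n$ in related problems. Kunsch [13] approximates functions from certain periodic Hilbert spaces uniformly, using $O(\varepsilon^{-2}n\log n)$ random linear functionals. Krieg [12] gives convex symmetric classes on which randomized optimization from function values far outperforms deterministic optimization.

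Closest to our first step is work on random subspaces. They are used for global optimization in [8]. Barvinok [3] recovers the maximum of certain polynomials by rescaling their restriction to a random subspace, and Swartworth and Woodruff [18] recover eigenvalues from such a restriction. None of these works determines the coefficient of $n$ in the cost of producing a minimizer, which is our subject.

Our first goal is the upper bound. Section 2 defines the function classes and states the main theorem. Section 3 shows that an arbitrarily small fraction of $n$ evaluations reduces (1.1) to computing one vector. That vector is a gradient, extrapolated along a curve to a parameter value at which $f$ cannot be sampled. Section 4 carries out the extrapolation. For the Gaussian, we do so with asymptotically one evaluation per coordinate, however high the degree of extrapolation.

Our second goal is to show that this economy is impossible for the other families. Section 5 proves a lower bound for all adaptive randomized algorithms by tracking the determinant of a matrix-valued Blaschke product.

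## 2 Radial Basis Function Classes

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $P_V$ for orthogonal projection onto a subspace $V$. On a sphere, $\|\cdot\|_q$ is the $L^q$ norm for the uniform probability measure. A quantity is $o(1)$ if it tends to zero as $n\to\infty$, uniformly in the objective, with all other parameters fixed.

Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$ on $\mathbb R^n$, $n\ge3$. Its dimension $D_j(n)$ increases with $j$, and $D_j(n)\sim n^j/j!$ as $n\to\infty$. Its reproducing kernel on the unit sphere is $D_j(n)\mathcal G_j(x\cdot y)$, where $\mathcal G_j$ is the Gegenbauer polynomial with $\mathcal G_j(1)=1$.

Write $h\in\mathcal H_j$ as $\langle T,x^{\otimes j}\rangle$ with $T$ symmetric, and put $\nu(h)=D_j(n)^{1/2}\|h\|_2$. On the sphere, the reproducing property bounds $h$ and its tangential gradient:

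$$|h|\le\nu(h),\qquad \|\nabla_Sh\|\le\mathcal G_j'(1)^{1/2}\nu(h).\tag{2.1}$$

We also use

$$\|T\|_F\le2\nu(h)\ \text{ for fixed $j$ and large $n$},\qquad \|h\|_4\le3^{j/2}\|h\|_2.\tag{2.2}$$

The first bound follows from the identity $j!\,\|T\|_F^2=n(n+2)\cdots(n+2j-2)\|h\|_2^2$. The second is hypercontractivity on the sphere [4].

### 2.2 The Cost of Global Minimization

**Definition 2.1.** *A function $\phi\in C^2[0,\infty)$ with $\phi'(0)=0$ is* admissible *if $\psi(t)=\phi(\sqrt t)$ is not a polynomial, is smooth on $(0,\infty)$, and satisfies $(-1)^j\psi^{(j)}\ge0$ there for all $j\ge2$.*

By Micchelli's theorem [19, Chap. 8], an admissible φ is conditionally positive definite of order 2 in every dimension. It therefore meets the conditions of [21] for all $n$.

The native seminorm $|f|_\phi$ of $f:\mathbb R^n\to\mathbb R$ is the least constant such that

$$\Big(\sum_i\lambda_if(y_i)\Big)^2\le|f|_\phi^2\sum_{i,l}\lambda_i\lambda_l\,\phi(\|y_i-y_l\|)\tag{2.3}$$

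whenever $\sum_i\lambda_i=0$ and $\sum_i\lambda_iy_i=0$. Functions of finite seminorm are continuously differentiable [19, Chap. 10]. Our class is

$$\mathcal F_n=\{f:\ |f|_\phi\le1,\ |f(0)|\le1,\ \|\nabla f(0)\|\le1\}.$$

Other fixed bounds, and other fixed radii in (1.1), are covered by rescaling φ and ε. For the Gaussian, a fixed multiple of $\mathcal F_n$ contains the unit ball of the usual reproducing kernel Hilbert space. In particular it contains every sum $\sum_i\lambda_i\phi(\|x-y_i\|)$ with $\sum_i|\lambda_i|\le1$, with any number of centers.

**Definition 2.2.** *$N(\varepsilon,n)$ is the least $N$ for which some randomized algorithm has the following property. For every $f\in\mathcal F_n$, it evaluates $f$ exactly at no more than $N$ adaptively chosen points of $\mathcal B$ and returns $\hat x\in\mathcal B$ with $f(\hat x)\le\min_{\mathcal B}f+\varepsilon$ with probability at least $2/3$. We set*

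$$\kappa^-(\varepsilon)=\liminf_{n\to\infty}\frac{N(\varepsilon,n)}{n+1},\qquad \kappa^+(\varepsilon)=\limsup_{n\to\infty}\frac{N(\varepsilon,n)}{n+1}.$$

Algorithms use measurable rules, and only evaluations are counted.

Since $\psi''$ is completely monotone, ψ is analytic in the right half-plane. Hence $\psi(2-2t)=\sum_ja_jt^j$ on $[-1,1]$, with $a_j\ge0$ for $j\ge2$ and $\sum_jja_j=-\phi''(0)$. For $d\ge1$ define

$$\tau(d)=\Big(\sum_{j>d}a_j\Big)^{1/2},\qquad\tau_1(d)=\Big(\sum_{j>d}ja_j\Big)^{1/2}.$$

Both tend to zero. If ψ is entire, both decay faster than every geometric sequence.

**Theorem 2.3.** *Let φ be admissible and $0<\varepsilon<1$.*

**(a)** *If ψ extends to an entire function, as it does for the Gaussian, then*
$$(1-\varepsilon)^2\le\kappa^-(\varepsilon)\le\kappa^+(\varepsilon)\le1.$$

**(b)** *$\kappa^+(\varepsilon)\le d$ for every integer $d\ge1$ with $2\tau(d)<\varepsilon$.*

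**(c)** *If φ is any entry of Table 2.1 other than the Gaussian, then*
$$\kappa^-(\varepsilon)\ge\tfrac12\log\log(1/\varepsilon)-C_\phi,$$
*where $C_\phi$ depends only on φ. This holds even if evaluations are allowed anywhere in $\mathbb R^n$.*

*The upper bounds are attained with two batches of evaluations.*

Table 2.1: Simplex gradients needed as $n\to\infty$ for the families of [21] ($\gamma>0$)

| $\phi(r)$ | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\exp(-r^2/\gamma^2)$ | | $(1-\varepsilon)^2$ | $1$ |
| $(\gamma^2+r^2)^\beta$ | $\beta<0$ or $1<\beta<2$ | $\frac12\log\log\frac1\varepsilon-O(1)$ | $O(\log\frac1\varepsilon)$ |
| $-(\gamma^2+r^2)^\beta$ | $0<\beta<1$ | $\frac12\log\log\frac1\varepsilon-O(1)$ | $O(\log\frac1\varepsilon)$ |
| $r^{2\beta}$ | $1<\beta<2$ | $\frac12\log\log\frac1\varepsilon-O(1)$ | $O(\varepsilon^{-2/\beta})$ |

The last three upper bounds follow from (b), because the binomial series gives $a_j=O\big(j^{-\beta-1}(1+\gamma^2/2)^{-j}\big)$, with $\gamma=0$ in the last row.

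### 2.3 Expansions on Spheres

Let $f\in\mathcal F_n$ and $\Phi(x)=\phi(\|x\|)$. Applying (2.3) to difference quotients gives

$$\|\nabla f(x)-\nabla f(y)\|^2\le2\|\nabla^2\Phi(x-y)-\nabla^2\Phi(0)\|.$$

The eigenvalues of $\nabla^2\Phi$ at radius $r$ are $\phi''(r)$ and $\phi'(r)/r$. Thus $\nabla f$ has a modulus of continuity on $\mathcal B$ that depends only on φ. In particular $|f|\le L$ and $\|\nabla f\|\le L$ on $\mathcal B$, for some $L=L(\phi)$.

For a radius $\rho\in(0,1]$, expand $f(\rho\theta)=\sum_jf_j(\theta)$ on the unit sphere, with $f_j\in\mathcal H_j$. We suppress the dependence of $f_j$ on ρ. Put $\nu_j=\nu(f_j)$ and

$$p_\rho=f_0+\dots+f_d,$$

regarded as a polynomial on all of $\mathbb R^n$.

**Lemma 2.4.** *We have $\nu_0,\nu_1\le L$ and, for $d\ge1$,*

$$\sum_{j>d}\nu_j\le\tau(d),\qquad\sum_{j>d}\mathcal G_j'(1)^{1/2}\nu_j\le\tau_1(d).$$

*In particular $|f(\rho\theta)-p_\rho(\theta)|\le\tau(d)$ for $\|\theta\|=1$.*

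*Proof.* The bound on $\nu_0$ is clear. By the divergence theorem, the coefficient vector of $f_1$ is ρ times the mean of $\nabla f$ over $\rho\mathcal B$. Its length is $\nu_1$.

Write $\psi(2\rho^2(1-t))=\sum_la_l(\rho)t^l$, so that $a_l(\rho)\ge0$ for $l\ge2$. Taylor's formula gives

$$\sum_{l>d}a_l(\rho)=\frac1{d!}\int_0^{2\rho^2}t^d|\psi^{(d+1)}(t)|\,dt\le\tau(d)^2.$$

Summing such tails shows that $\sum_{l>d}la_l(\rho)\le\tau_1(d)^2$ as well.

Each $t^l$ is a convex combination of $\mathcal G_0,\dots,\mathcal G_l$ [17]. Hence the same function equals $\sum_jb_j\mathcal G_j(t)$, with $b_j\ge0$ for $j\ge2$. Comparing values and derivatives at $t=1$ yields

$$\sum_{j>d}b_j\le\tau(d)^2,\qquad\sum_{j>d}b_j\mathcal G_j'(1)\le\tau_1(d)^2.$$

By approximation, (2.3) holds for compactly supported measures that annihilate linear polynomials. Apply it on the sphere of radius ρ with density $\sum_jt_jD_j(n)^{1/2}f_j/\|f_j\|_2$, summed over finitely many $j>d$ with $f_j\ne0$. The result is $\sum_jt_j\nu_j\le(\sum_jt_j^2b_j)^{1/2}$. Now take $t_j=1$ and then $t_j=\mathcal G_j'(1)^{1/2}$. □

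We put $\bar\nu_1=L$ and $\bar\nu_j=\tau(j-1)$ for $j\ge2$, so that $\nu_j\le\bar\nu_j$. Let $C_0$ be any constant with

$$C_0\ge2+2\sum_{j=1}^dj^22^j\bar\nu_j.\tag{2.4}$$

By (2.2), for large $n$ we have $\|\nabla p_\rho\|\le C_0$ and $\|\nabla^2p_\rho\|\le C_0-2$ on $2\mathcal B$. If ψ is entire, we let the sum in (2.4) run to infinity, and then $C_0$ does not depend on $d$.

## 3 A Two-Batch Algorithm

A random subspace of dimension $\alpha n$ shortens any fixed vector by a factor close to $\sqrt\alpha$. Algorithm 1 compensates by minimizing the magnified polynomial $p_\rho(y/\sqrt\alpha)$ on that subspace. The point $y/\sqrt\alpha$ so found is generally far outside $\mathcal B$. We show that the gradient of $p_\rho$ there identifies a good point of $\mathcal B$.

---

**Algorithm 1** Global minimization in two batches.

**1.0.** Input integers $d,m\ge1$ and constants $\mu,\eta\in(0,1)$, $\alpha\in(0,\frac14]$.

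**1.1.** Draw a uniformly random subspace $V$ of dimension $k=\lfloor\alpha n\rfloor$ and a uniformly random unit vector $e\perp V$. Let $\mathcal Y$ be an η-net of $V\cap\mathcal B$ with at most $(3/\eta)^k$ points.

**1.2. First batch.** For each $\rho\in\{\frac1m,\frac2m,\dots,1\}$, obtain estimates $\hat p_\rho(y)$ of $p_\rho(y/\sqrt\alpha)$ for all $y\in\mathcal Y$ (Lemma 3.1).

**1.3.** Choose $(\rho,y)$ minimizing $\hat p_\rho(y)+\mu\|y\|^2$.

**1.4. Second batch.** Obtain an estimate $\hat v$ of $\nabla p_\rho(y/\sqrt\alpha)$ (Section 4).

**1.5.** Let $\hat\xi$ be the point of $\mathcal B$ nearest to $-\hat v/(2\mu)$. Choose $t\in[0,2]$ with $\|\hat\xi+te\|=1$, and return $\hat x=\rho(\hat\xi+te)$.

---

### 3.1 The First Batch

The important feature of the next lemma is that its constant does not depend on α.

**Lemma 3.1.** *For each ρ, the estimates in Step 1.2 can be formed from at most $C\alpha n$ nonadaptive evaluations, where $C=C(\phi,d,\eta)$. For large $n$, with probability at least $1-\eta$, all of them have error at most η.*

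*Proof.* In this proof $C$ denotes constants that depend only on φ, $d$ and η. Put $F(\theta)=f(\rho\theta)$ and $F_{\ge j}=\sum_{l\ge j}f_l$. Lemma 2.4 and (2.2) give, for $j\le d+1$,

$$\|F_{\ge j}\|_4\le\sum_{j\le l<2j}\frac{3^{l/2}\nu_l}{D_l(n)^{1/2}}+\|F_{\ge2j}\|_\infty^{1/2}\|F_{\ge2j}\|_2^{1/2}\le Cn^{-j/2}.$$

A uniform point on the unit sphere $S_V$ of $V$ is uniform on the unit sphere of $\mathbb R^n$. By Markov's inequality, with probability at least $1-\eta/2$,

$$\|F_{\ge j}\|_{L^4(S_V)}\le Cn^{-j/2},\qquad0\le j\le d+1.\tag{3.1}$$

Fix such a $V$. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$ on $S_V$, and let $h_j=\Pi_jF$, extended homogeneously to $V$. On $S_V$,

$$h_j-f_j=\Pi_jF_{\ge j+1}-\sum_{l\le j-2}\Pi_lf_j.$$

We apply (2.1) in dimension $k$, together with (3.1) and $f_j=F_{\ge j}-F_{\ge j+1}$. On $V\cap\mathcal B$ this gives

$$|h_j-f_j|\le Ck^{j/2}n^{-(j+1)/2}+Ck^{(j-2)/2}n^{-j/2}=o(1).\tag{3.2}$$

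Next draw a uniformly random orthonormal pair $e_1,e_2\in V$, and let $\omega=e_1+ie_2$. With $t_a=2\pi a/(2d+1)$, define for $0\le j\le d$

$$c_j=\frac1{2d+1}\sum_{a=0}^{2d}F(e_1\cos t_a+e_2\sin t_a)\exp(ijt_a),\qquad X_j(y)=D_j(k)\,c_j\,(\bar\omega\cdot y)^j.$$

These quantities use $2d+1$ evaluations, the same ones for every $y$.

We claim that $\mathbb EX_j=h_j$. Since $\bar\omega\cdot\bar\omega=0$, the bounded linear map $F\mapsto\mathbb EX_j$ takes $L^2(S_V)$ into the complex harmonics of degree $j$. It commutes with the orthogonal group of $V$, so by Schur's lemma it is a multiple of $\Pi_j$. If $F$ is a harmonic of degree $j$, then $c_j=2^{-j}F(\omega)$. The rank-one map $F\mapsto F(\omega)(\bar\omega\cdot y)^j$ has trace $(\bar\omega\cdot\omega)^j=2^j$. Hence $F\mapsto\mathbb EX_j$ has trace $D_j(k)$, and the multiple is 1.

Polynomials of degree less than $j$ do not contribute to $c_j$. Also $\mathbb E|\bar\omega\cdot y|^{4j}\le Ck^{-2j}$ for $\|y\|\le1$. The Cauchy–Schwarz inequality and (3.1) therefore give

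$$\mathbb E|X_j(y)|^2\le Ck^{2j}\,n^{-j}\,k^{-j}\le C\alpha^j.$$

Thus $X(y)=\operatorname{Re}\sum_{j\le d}\alpha^{-j/2}X_j(y)$ has variance at most $C$. By (3.2), its mean is $p_\rho(y/\sqrt\alpha)+o(1)$.

We finish with a median of means [15]. The average of $\lceil16C/\eta^2\rceil$ independent copies of $X(y)$ is within $\eta/2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $M$ such averages fails to be so with probability at most $\exp(-M/8)$. Taking $M$ to be a large constant multiple of $k$ allows a union bound over $\mathcal Y$. □

### 3.2 One Gradient Identifies a Minimizer

The analysis uses a subspace of influential directions that the algorithm never computes. Truncations of this kind are standard for tensors of bounded Frobenius norm; compare [9]. We fix an integer $J\ge d$.

**Lemma 3.2.** *There is a subspace $U$ of dimension $O(n^{1/4})$, independent of $V$ and $e$, whose projection $P=P_U$ satisfies*

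$$f_j(x)=f_j(Px)+o(1),\qquad\nabla f_j(x)=P\nabla f_j(Px)+o(1)\tag{3.3}$$

*for all radii in Step 1.2, all $j\le J$, and all $\|x\|\le\alpha^{-1/2}$. With probability $1-o(1)$,*

$$\|PP_VP-\alpha P\|=o(1),\qquad\|Pe\|=o(1).\tag{3.4}$$

*Proof.* For each radius and each $1\le j\le J$, view the tensor of $f_j$ as an $n\times n^{j-1}$ matrix. Let $U$ be spanned by all left singular vectors with singular value above $n^{-1/8}$. The Frobenius norms are bounded, so $\dim U=O(n^{1/4})$.

By symmetry, each of these multilinear forms is at most $n^{-1/8}$ in modulus on unit vectors of which at least one is orthogonal to $U$. Projecting the arguments onto $U$ one at a time proves (3.3).

In an orthonormal basis of $U$, the matrix of $PP_VP$ has mean $(k/n)I$, and each entry has variance $O(1/n)$. Also $\mathbb E\|Pe\|^2=\dim U/n$. Markov's inequality gives (3.4). □

From now on we work on the event that (3.4) holds and all estimates in Step 1.2 have error at most η. Its probability is at least $1-m\eta-o(1)$.

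By (3.4), the map $y\mapsto Py/\sqrt\alpha$ has norm at most $1+o(1)$ on $V$. For the pair $(\rho,y)$ chosen in Step 1.3, we may therefore pick $\xi\in U$ with

$$\xi=Py/\sqrt\alpha+o(1),\qquad\|\xi\|\le\|y\|.$$

Define

$$v_j=P\nabla f_j(\xi)\quad(1\le j\le J),\qquad v=v_1+\dots+v_d.$$

For large $n$ we have $\|v_j\|\le2j\bar\nu_j$. By (3.3), $v=\nabla p_\rho(y/\sqrt\alpha)+o(1)$.

**Lemma 3.3.** *With $\sigma=(C_0+5)\eta$, the output of Algorithm 1 satisfies*

$$f(\hat x)-\min_{\mathcal B}f\le2\tau(d)+\frac Lm+\mu+\sigma+\frac{C_0\sqrt{2C_0\sigma}}{\mu}+\frac{C_0}{2\mu}\|\hat v-v\|+o(1).\tag{3.5}$$

*Proof.* Let $\rho'$ be any radius in Step 1.2 and let $\xi'\in U\cap\mathcal B$. By (3.4), the vector $y'=P_V\xi'/\sqrt\alpha$ satisfies $\|y'\|=\|\xi'\|+o(1)$ and $Py'/\sqrt\alpha=\xi'+o(1)$. Compare the choice in Step 1.3 with $\rho'$ and a net point within $\eta+o(1)$ of $y'$. Using (3.3), we obtain for large $n$

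$$p_\rho(\xi)+\mu\|\xi\|^2\le p_{\rho'}(\xi')+\mu\|\xi'\|^2+\sigma.\tag{3.6}$$

Write a global minimizer as $\rho_*\theta_*$ with $\|\theta_*\|=1$. Take $\rho'$ within $1/m$ of $\rho_*$ and $\xi'=P\theta_*$. Then (3.6), (3.3) and Lemma 2.4 give

$$p_\rho(\xi)\le\min_{\mathcal B}f+\tau(d)+L/m+\mu+\sigma+o(1).\tag{3.7}$$

Let $\xi^+\in U\cap\mathcal B$ be the point of $\mathcal B$ nearest to $-v/(2\mu)$, and put $s=\xi^+-\xi$. The point $\xi^+$ minimizes $\ell(x)=v\cdot x+\mu\|x\|^2$ on $\mathcal B$. By strong convexity,

$$\nabla\ell(\xi)\cdot s\le\ell(\xi^+)-\ell(\xi)\le-\mu\|s\|^2.$$

The function $p_\rho+\mu\|\cdot\|^2$ has the same derivative as ℓ at ξ in the direction $s$, and its Hessian has norm at most $C_0$. The step $(\mu/C_0)s$ therefore decreases it by at least $\mu^2\|s\|^2/(2C_0)$. By (3.6) with $\rho'=\rho$, this decrease is at most σ. Since projection onto $\mathcal B$ is nonexpansive,

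$$\|\hat\xi-\xi\|\le\frac{\sqrt{2C_0\sigma}}\mu+\frac{\|\hat v-v\|}{2\mu}.$$

Finally, Lemma 2.4, (3.3) and $\|Pe\|=o(1)$ give

$$f(\hat x)\le p_\rho(P\hat\xi)+\tau(d)+o(1)\le p_\rho(\xi)+C_0\|\hat\xi-\xi\|+\tau(d)+o(1).$$

Combining the last two bounds with (3.7) proves (3.5). □

## 4 Extrapolating the Gradient

It remains to estimate $v$. Let $W$ be the orthogonal complement of $V+\mathbb Re$, and let $z_*=\alpha^{-1/2}$. For $z\in[-1,1]$ define

$$\theta(z)=zy+\sqrt{1-z^2\|y\|^2}\;e,\qquad w(z)=\rho\,P_W\nabla f(\rho\theta(z)).$$

The point $\theta(z)$ lies on the unit sphere, and every vector of $W$ is tangent to the sphere there. Moreover $P\theta(z)=(z/z_*)\xi+o(1)$. By (2.1), Lemma 2.4, (3.3) and homogeneity,

$$\Big\|w(z)-\sum_{j=1}^J(z/z_*)^{j-1}P_Wv_j\Big\|\le\tau_1(J)+o(1),\qquad|z|\le1.\tag{4.1}$$

Since $v\in U$, (3.4) also gives

$$\|v-P_Wv\|\le C_0\sqrt\alpha+o(1).\tag{4.2}$$

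Our task is thus to extrapolate $w$ from $[-1,1]$ to $z_*$.

Once $f(\rho\theta(z))$ is known, one further evaluation yields any one product $w(z)\cdot b$ with $b\in W$, by a forward difference along the sphere. The gradients have a known modulus of continuity, so the step can be chosen to make the error at most $1/n$. We use $O(n)$ such products and process them by linear maps whose norms do not depend on $n$. These errors therefore contribute $o(1)$, and we treat the products as exact.

### 4.1 General Radial Functions

*Proof of Theorem 2.3(b).* Fix $d$ distinct nodes in $[-1,1]$ and measure every coordinate of $w$ at each of them. This takes at most $dn$ evaluations. Let $\hat v$ be the value at $z_*$ of the interpolating polynomial of degree less than $d$.

Choose $J\ge d$ with $\tau_1(J)\le\alpha^{d/2}$. By (4.1), $w$ is within $C\alpha^{d/2}+o(1)$ of the polynomial $\sum_{j\le d}(z/z_*)^{j-1}P_Wv_j$, whose value at $z_*$ is $P_Wv$. The extrapolation weights are at most $C\alpha^{-(d-1)/2}$. Here $C$ depends only on φ and $d$. With (4.2), we get $\|\hat v-v\|\le C\sqrt\alpha+o(1)$.

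Since $2\tau(d)<\varepsilon$, we can choose $m$ and μ, and then $\eta\le1/(4m)$, so that the right side of (3.5) is less than ε for every sufficiently small α and all large $n$. The success probability is at least $3/4-o(1)$. The number of evaluations is at most $(d+mC(\phi,d,\eta)\alpha)n$. Letting $\alpha\to0$ gives $\kappa^+(\varepsilon)\le d$. □

### 4.2 Entire Radial Functions

Extrapolating $M$ coordinates separately, each at degree $D$, takes $M(D+1)$ measurements. Algorithm 2 packs them into one scalar polynomial and takes only $M+D$. The unwanted Taylor coefficients are suppressed by powers of a small parameter δ. The device is related to approximate bilinear algorithms [5] and to interference alignment [7].

---

**Algorithm 2** Extrapolation by blocks.

**2.0.** Input integers $M,D\ge1$ and $\delta\in(0,1)$.

**2.1.** Split an orthonormal basis of $W$ into blocks $e_{i,0},\dots,e_{i,M-1}$, padding the last block with zero vectors.

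**2.2.** For each block $i$, at $M+D$ equally spaced nodes from $-1$ to $1$, measure
$$s_i(z)=w(z)\cdot\sum_{t=0}^{M-1}\Big(\frac{z-z_*}\delta\Big)^te_{i,t}.$$

**2.3.** Interpolate these values by a polynomial $\sum_{t<M+D}s_{i,t}(z-z_*)^t$.

**2.4.** Return $\hat v=\sum_i\sum_{t<M}\delta^ts_{i,t}e_{i,t}$.

---

**Lemma 4.1.** *Algorithm 2 uses at most $(\lceil n/M\rceil+1)(M+D)$ evaluations. For every polynomial $q(z)=\sum_{l=0}^Dq_l(z-z_*)^l$ with coefficients in $W$,*

$$\|\hat v-q(z_*)\|\le\delta\sum_{l\ge1}\|q_l\|+A^{M+D}\max_{|z|\le1}\|w(z)-q(z)\|,\qquad A=\frac{9(2+z_*)^2}\delta.$$

*Proof.* Each block costs $M+D$ evaluations, and the $M+D$ values $f(\rho\theta(z))$ are shared by all blocks.

The output is linear in $w$. Suppose first that $w=q$. Then $s_i$ is a polynomial of degree less than $M+D$, so the interpolation is exact and

$$\delta^ts_{i,t}=\sum_{l=0}^{\min(t,D)}\delta^l\,q_l\cdot e_{i,t-l},\qquad t<M.$$

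Hence $\hat v=\sum_l\delta^lS^lq_l$, where $S$ shifts coordinates within each block and $\|S\|\le1$. This accounts for the first term.

Now consider the contribution of $w-q$, and put $N=M+D$. The denominator of the Lagrange basis polynomial for the $a$th node has modulus

$$\Big(\frac2{N-1}\Big)^{N-1}(a-1)!\,(N-a)!\ge\frac{(N-1)!}{(N-1)^{N-1}}\ge3^{-N}.$$

The absolute values of that polynomial's Taylor coefficients at $z_*$ therefore sum to at most $(3(2+z_*))^N$. The directions in Step 2.2 have length at most $\sqrt M((1+z_*)/\delta)^M$.

For a fixed node, the map from the error vector to the output is block diagonal. Its norm is at most the product of these two bounds, whatever the number of blocks. Summing over the nodes and using $N\sqrt M\le3^N$ gives the second term. □

The amplification in Lemma 4.1 is exponential in the degree, so it is overcome when $\tau_1$ decays faster than geometrically.

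*Proof of the upper bound in Theorem 2.3(a).* Recall that $C_0$ does not depend on $d$. Fix an integer $K\ge1$ and choose the parameters in the following order.

1. Choose $m$ and μ with $L/m+\mu\le\varepsilon/4$. Put $\varepsilon'=\mu\varepsilon/(2C_0)$ and $\delta=\varepsilon'/(5C_0)$.
2. Choose $d$ with $2\tau(d)\le\varepsilon/8$ and $\sum_{j>d}2j\bar\nu_j\le\varepsilon'/5$.
3. Choose $\eta\le1/(4m)$ so that the two terms of (3.5) containing σ sum to at most $\varepsilon/4$.
4. Choose α so that $C_0\sqrt\alpha\le\varepsilon'/5$ and the first batch has at most $n/K$ points. Lemma 3.1 makes this possible.
5. Choose $D\ge d$ with $A^{(K+1)D}\tau_1(D+1)\le\varepsilon'/5$. This is possible because ψ is entire. Put $M=KD$ and $J=D+1$.

Apply Lemma 4.1 with $q(z)=\sum_{j=1}^J(z/z_*)^{j-1}P_Wv_j$. Its coefficients satisfy

$$\sum_l\|q_l\|\le\sum_{j=1}^J(1+1/z_*)^{j-1}\|v_j\|\le C_0.$$

By (4.1), $\|\hat v-q(z_*)\|\le2\varepsilon'/5+o(1)$. By (4.2) and the choices of $d$ and α, $\|q(z_*)-v\|\le2\varepsilon'/5+o(1)$. Hence $\|\hat v-v\|\le\varepsilon'$ for large $n$.

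The right side of (3.5) is then at most $7\varepsilon/8+o(1)$, with probability at least $3/4-o(1)$. The two batches contain at most $(1+2/K)n+O(1)$ points. Since $K$ is arbitrary, $\kappa^+(\varepsilon)\le1$. □

## 5 Lower Bounds

By averaging over the random seed, it suffices to find a random objective on which every deterministic algorithm with the given budget succeeds with probability $o(1)$. We count the output as evaluation number $N+1$.

*Proof of the lower bound in Theorem 2.3(a).* Let $f(x)=g\cdot x$, with $g$ uniform on the unit sphere. Orthonormalize the successive query points. Given the answers so far, the component of $g$ orthogonal to the queries has a uniform direction. So the coordinates of $g$ in this adaptive basis are distributed like its coordinates in a fixed basis. Consequently $(g\cdot\hat x)^2\le(N+1)/n+o(1)$ with probability $1-o(1)$. Success requires $|g\cdot\hat x|\ge1-\varepsilon$. □

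For the rest of this section, $\phi(r)=\pm(\gamma^2+r^2)^\beta$ is a non-Gaussian entry of Table 2.1, with $\gamma=0$ for the last row.

### 5.1 A Family of Hard Objectives

For a power series $Z(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$ with symmetric coefficients, put $|Z|_R=\sum_jR^j\|T_j\|_F$. Symmetrization does not increase the Frobenius norm, so the series of finite norm form a Banach algebra.

**Lemma 5.1.** *There are a constant $R=R(\phi)\ge1$ and a map $\chi:\mathbb R^n\to\mathcal B$, equal to the identity on the unit sphere, such that $Z\circ\chi\in\mathcal F_n$ whenever $|Z|_R\le1$.*

*Proof.* Fix $b>\gamma^2+|\beta|$, let $p=(b+1)/2$, and set

$$\chi(x)=\Big(\frac{b+1}{b+\|x\|^2}\Big)^px.$$

Its length is largest, and equal to 1, when $\|x\|=1$.

For some $c_0>0$ we have $\psi''(t)=c_0\int_0^\infty s^{1-\beta}e^{-s(\gamma^2+t)}ds$. Integrate twice and expand the Gaussian in tensor powers. For weights λ as in (2.3), the terms linear in $t$ cancel, and we obtain

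$$\sum_{i,l}\lambda_i\lambda_l\phi(\|y_i-y_l\|)=c_0\int_0^\infty\sum_{j\ge0}\frac{(2s)^j}{j!}\|M_j(s)\|_F^2\,s^{-1-\beta}e^{-\gamma^2s}\,ds,$$

where $M_j(s)=\sum_i\lambda_ie^{-s\|y_i\|^2}y_i^{\otimes j}$. For $H(x)=\langle T,x^{\otimes j}\rangle$ with $j\ge1$,

$$\sum_i\lambda_iH(\chi(y_i))=\frac{(b+1)^{pj}}{\Gamma(pj)}\int_0^\infty s^{pj-1}e^{-bs}\langle T,M_j(s)\rangle\,ds.$$

The Cauchy–Schwarz inequality yields

$$|H\circ\chi|_\phi^2\le\frac{(b+1)^{2pj}}{c_0\,2^j(2b-\gamma^2)^{bj+\beta}}\cdot\frac{j!\,\Gamma(bj+\beta)}{\Gamma(pj)^2}\,\|T\|_F^2.$$

Because $1+b=2p$, Stirling's formula bounds the right side by $R^{2j}\|T\|_F^2$ for some $R=R(\phi)$. Taking also $R\ge(1+1/b)^p$ controls the gradient at the origin. Constants have seminorm zero, so summing over $j$ completes the proof. □

Let $g_0,g_1,\dots$ be independent $\mathcal N(0,I/n)$ vectors, and define

$$u(z)=\sum_{i\ge0}g_iz^i,\qquad\Omega_a=\{u:\|g_i\|\le a2^i\text{ for all }i\}.$$

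By Chebyshev's inequality, with probability $1-o(1)$ we have $u\in\Omega_2$ and $\|g_0\|=1+o(1)$. We draw $u$ from its Gaussian law conditioned on $\Omega_4$.

Put $c=1/(64R)$. For $u\in\Omega_4$, the map

$$Z\mapsto c\Big(1-\sum_i(g_i\cdot x)Z^i\Big)$$

sends the ball $|Z|_R\le1/4$ into itself, since $c(1+8R)\le1/4$. Its Lipschitz constant there is at most $32cR=1/2$. Let $Z$ be its fixed point. Our objective is $f=Z\circ\chi\in\mathcal F_n$. An evaluation of $f$ anywhere in $\mathbb R^n$ is an evaluation of $Z$ at a known point of $\mathcal B$.

For $x\in\mathcal B$, the value $Z(x)$ is a zero in $\mathcal I=[-\frac14,\frac14]$ of

$$G_x(z)=z-c+c\,u(z)\cdot x.$$

On $\mathcal I$ we have $\|u'\|\le32$, and so

$$\tfrac12\le G_x'\le\tfrac32.\tag{5.1}$$

The zero is therefore unique. By the mean value theorem, it equals $c(1-g_0\cdot x)$ times a factor in $[\frac23,2]$. When $\|g_0\|=1+o(1)$, it follows that

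$$\min_{\mathcal B}f\le f(g_0/\|g_0\|)=o(1),\qquad Z(x)\ge\frac c3\|x-g_0\|^2-o(1).\tag{5.2}$$

The algorithm must therefore locate $g_0=u(0)$. An answer $z$ reveals one linear measurement of $u(z)$, and $z$ is close to zero only if the query was already close to $g_0$.

### 5.2 What the Evaluations Reveal

Fix a deterministic algorithm. Let $x_1,x_2,\dots\in\mathcal B$ be the points at which it evaluates $Z$, and let $z_1,z_2,\dots$ be the answers.

We use the weighted Rice formula [2, Thm. 6.4]. Suppose that $u$ and $G$ are jointly Gaussian with smooth paths, and that $G(z)$ has positive variance throughout a compact interval. Let $\pi_z$ be the density of $G(z)$ at zero. Then, over that interval,

$$\mathbb E\sum_{z:\,G(z)=0}H(u,z)=\int\mathbb E\big[H(u,z)\,|G'(z)|\ \big|\ G(z)=0\big]\,\pi_z\,dz\tag{5.3}$$

for bounded continuous $H$. Both sides are integrals of $H$ against finite measures, so (5.3) extends to bounded measurable $H$.

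The next lemma rests on the fact that conditioning a Gaussian power series at a point multiplies it by a Blaschke factor. Peres and Virág [16] use this fact for complex scalar series. The matrix factors below are the classical Blaschke–Potapov factors; see [1].

**Lemma 5.2.** *The answers $z_1,\dots,z_l$ determine a vector function $\bar u$ and an $n\times n$ matrix function Θ, analytic in the unit disk and real on its real diameter, with the following properties.*

1. *$\|\Theta(z)\|\le1$, the matrix $\Theta(z)$ is invertible for $z\notin\{z_1,\dots,z_l\}$, and $|\det\Theta(0)|\ge\prod_{i\le l}|z_i|$.*
2. *Let $\mathbb Q$ be the law of $\bar u+\Theta u^\circ$, where $u^\circ$ is an unconditioned copy of the Gaussian series. Given the answers, $u$ has a density with respect to $\mathbb Q$ that vanishes outside $\Omega_4$ and varies by a factor of at most $3^l$ on $\Omega_4$.*

*Proof.* For $l=0$, take $\bar u=0$ and $\Theta=I$. Assume the statement for $l$, and let $x$ be the next query.

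If some $z\in\mathcal I$ satisfies $G_x(z)=0$ almost surely under $\mathbb Q$, then the answer is forced and nothing changes. This case includes $x=0$.

Otherwise, consider the variance of $G_x(z)$ under $\mathbb Q$, which is

$$\frac{c^2\|\Theta(z)^Tx\|^2}{n(1-z^2)}.$$

It is positive except at finitely many points, and almost surely none of those points is a zero of $G_x$. Apply (5.3) on compact intervals exhausting the rest of $\mathcal I$, with the current density included in $H$. On $\Omega_4$ the sum has exactly one term. It follows that, given the answer $a$, we condition $\mathbb Q$ on the linear equation $G_x(a)=0$, multiply the density by $G_x'(a)$, and normalize. By (5.1), the new factor varies by at most a factor of 3.

The equation $G_x(a)=0$ fixes the value of $u^\circ(a)\cdot h$, where $h$ is the unit vector along $\Theta(a)^Tx$. The components of $u^\circ$ orthogonal to $h$ are unaffected. The conditional covariance of $\sqrt n\,u^\circ(z)\cdot h$ is

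$$\frac1{1-zz'}-\frac{1-a^2}{(1-az)(1-az')}=\frac{B_a(z)B_a(z')}{1-zz'},\qquad B_a(z)=\frac{z-a}{1-az}.$$

We therefore absorb the conditional mean into $\bar u$ and multiply Θ on the right by $I+(B_a(z)-1)hh^T$. This factor has norm at most 1 in the disk and determinant $B_a(z)$, and $|B_a(0)|=|a|$. □

**Lemma 5.3.** *Let $\delta_l=e^{-1}\prod_{i\le l}(|z_i|/3)^{1/n}$. Given $z_1,\dots,z_l$, the probability that $u\in\Omega_2$ and $\|x_{l+1}-g_0\|<\delta_l$ is at most $e^{-n/2}$.*

*Proof.* We may assume that $\delta_l>0$. Under $\mathbb Q$, write $u=\tilde u+\Theta\zeta$, where $\zeta=u^\circ(0)\sim\mathcal N(0,I/n)$ is independent of $\tilde u$. Fix $\tilde u$ and let

$$K_a=\{\zeta:\tilde u+\Theta\zeta\in\Omega_a\}.$$

The Taylor coefficients of Θ have norm at most 1, so $K_2+2\mathcal B\subset K_4$.

If $K_2$ is empty, this $\tilde u$ contributes nothing to the event. Otherwise let $\zeta_0$ be a point of least norm in the closed set $K_2$. Move $\zeta_0$ toward the origin by the distance $\min\{1,\|\zeta_0\|\}$, and consider the unit ball about the resulting point. This ball lies in $K_4$, and its points satisfy $\|\zeta\|^2\le\|\zeta_0\|^2+1$. The density of ζ on the ball is thus at least $e^{-n/2}$ times its maximum on $K_2$.

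Since $g_0=\tilde u(0)+\Theta(0)\zeta$, the condition $\|x_{l+1}-g_0\|<\delta_l$ confines ζ to a set of volume $\delta_l^n\operatorname{vol}(\mathcal B)/|\det\Theta(0)|$. Integrating over $\tilde u$, we find

$$\mathbb Q\big(\Omega_2\cap\{\|x_{l+1}-g_0\|<\delta_l\}\big)\le\frac{e^{n/2}\delta_l^n}{\prod_{i\le l}|z_i|}\,\mathbb Q(\Omega_4)=3^{-l}e^{-n/2}\,\mathbb Q(\Omega_4).$$

The second property in Lemma 5.2 completes the proof. □

*Proof of Theorem 2.3(c).* Fix $K>0$ and suppose that $N\le Kn$. By Lemma 5.3, a union bound and (5.2), with probability $1-o(1)$,

$$z_{l+1}\ge\frac c3\delta_l^2-o(1),\qquad0\le l\le N.\tag{5.4}$$

Put $t_l=\log(3/|z_l|)$ and $C_1=2+\log(18/c)$. We show by induction that $z_l>0$ and $t_l\le C_1(1+2/n)^{l-1}$. If this holds up to index $l$, then

$$\log\delta_l^{-2}=2+\frac2n\sum_{i\le l}t_i\le2+C_1\big((1+2/n)^l-1\big)\le2+C_1e^{2K}.$$

Thus $\delta_l$ is bounded below independently of $n$, and for large $n$, (5.4) gives $z_{l+1}\ge c\delta_l^2/6$. Hence

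$$t_{l+1}\le\log(18/c)+\log\delta_l^{-2}\le C_1(1+2/n)^l,$$

which completes the induction.

In particular $f(\hat x)=z_{N+1}\ge3\exp(-C_1e^{2K})$, whereas $\min_{\mathcal B}f\le o(1)$. The algorithm therefore fails with probability $1-o(1)$ if $\varepsilon\le\exp(-C_1e^{2K})$. We conclude that

$$\kappa^-(\varepsilon)\ge\tfrac12\log\log(1/\varepsilon)-\tfrac12\log C_1.\qquad\square$$

## 6 Conclusions and Perspectives

We have determined which of the radial functions tabulated in [21] allow global minimization over a ball within a fixed number of simplex gradients, in the limit of large dimension. For the Gaussian, one simplex gradient suffices at every fixed accuracy, and no smaller constant does. For each of the other families, the number grows without bound as the accuracy increases.

There is no conflict with the experiments in [21], where Gaussian models did less well than cubic ones. Those experiments vary the model on fixed objectives. Here the radial function specifies the class of objectives.

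Our results concern information, and Algorithm 1 is not offered as a practical solver. The dimension must be very large in terms of ε and φ. The search over the net takes exponential time, and the extrapolation strongly amplifies errors in the function values.

Two questions remain open. The first is the true growth of $\kappa^\pm(\varepsilon)$ for multiquadrics and the cubic, where our upper and lower bounds are far apart. The second is whether, for the Gaussian, $n+\operatorname{poly}(1/\varepsilon)$ evaluations in $\mathcal B$ suffice in every dimension.

## References

[1] D.Z. Arov and H. Dym, *J-Contractive Matrix Valued Functions and Related Topics*, Cambridge University Press, 2008.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] A. Barvinok, *Integration and optimization of multivariate polynomials by restriction onto a random subspace*, arXiv:math/0502298, 2005.

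[4] W. Beckner, *Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$*, Proc. Natl. Acad. Sci. USA, 89 (1992), pp. 4816–4819.

[5] D. Bini, *Relations between exact and approximate bilinear algorithms. Applications*, Calcolo, 17 (1980), pp. 87–97.

[6] A.D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011), pp. 2879–2904.

[7] V.R. Cadambe and S.A. Jafar, *Interference alignment and degrees of freedom of the K-user interference channel*, IEEE Trans. Inform. Theory, 54 (2008), pp. 3425–3441.

[8] C. Cartis, E. Massart, and A. Otemissov, *Global optimization using random embeddings*, arXiv:2107.12102, 2021.

[9] W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala, *Tensor decomposition and approximation schemes for constraint satisfaction problems*, in Proc. 37th ACM STOC, 2005, pp. 747–754.

[10] H.-M. Gutmann, *A radial basis function method for global optimization*, J. Global Optim., 19 (2001), pp. 201–227.

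[11] D.R. Jones, M. Schonlau, and W.J. Welch, *Efficient global optimization of expensive black-box functions*, J. Global Optim., 13 (1998), pp. 455–492.

[12] D. Krieg, *Randomized versus deterministic optimization for convex and symmetric input classes*, arXiv:2611.37642, 2026.

[13] R.J. Kunsch, *Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods*, arXiv:1712.03843, 2017.

[14] J.J. Moré and S.M. Wild, *Benchmarking derivative-free optimization algorithms*, SIAM J. Optim., 20 (2009), pp. 172–191.

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Peres and B. Virág, *Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process*, Acta Math., 194 (2005), pp. 1–35.

[17] I.J. Schoenberg, *Positive definite functions on spheres*, Duke Math. J., 9 (1942), pp. 96–108.

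[18] W. Swartworth and D.P. Woodruff, *Optimal eigenvalue approximation via sketching*, arXiv:2304.09281, 2023.

[19] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[20] S.M. Wild, R.G. Regis, and C.A. Shoemaker, *ORBIT: Optimization by radial basis function interpolation in trust-regions*, SIAM J. Sci. Comput., 30 (2008), pp. 3197–3219.

[21] S.M. Wild and C.A. Shoemaker, *Global convergence of radial basis function trust region derivative-free algorithms*, SIAM J. Optim., 21 (2011), pp. 761–781.
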